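# Exact Sublinear-Time MCMC Transitions for Shallow Programs with Many Components on Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixture, a tree ensemble or a wide neural network, adding, deleting or moving one component can change a cached value at each of the $N$ observations. A Metropolis–Hastings (MH) transition therefore takes linear time, even with perfect dependency tracking. This paper shows how to make the same transition exactly in sublinear time when the data records have fixed dimension $k$ and the log-likelihood is a formula of fixed depth, branches included.

If the likelihood reads its components through a fixed number $m$ of sums, and the components and the outer formula have bounded size, a transition takes $\tilde O(N^{1-1/(2k+m)+\varepsilon})$ amortized expected time. The number of components enters only through its logarithm. A proposal that replaces the whole formula by any other of size $s$ takes $\tilde O(sN^{1-1/k+\varepsilon})$ expected time. For $k\ge2$, lowering either exponent in the latter bound would give a faster algorithm for $k$-Orthogonal Vectors.

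We count real arithmetic at unit cost. The time bounds assume that values stay below $2^B$ and arguments stay at least $2^{-B}$ from singularities, and they hide factors polynomial in $B$. No posterior concentration, small step size or distributional assumption is needed.

## 1 Introduction

A probabilistic programming system can track dependencies so that an MH transition re-executes only the part of a trace that a proposal affects. This does not help when a variable affects every observation. Chen, Mansinghka and Ghahramani (2014) addressed that case by subsampling the affected computations, building on the approximate tests of Korattikara et al. (2014) and Bardenet et al. (2014). Their method leaves three difficulties. It is biased. Its proposals may not change the structure of the trace. And an accepted move leaves up to $N$ cached values stale, each of which must be repaired when it is next read.

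Later samplers remove the bias, given bounds on the individual factors (Maclaurin and Adams, 2014; Cornish et al., 2019; Zhang et al., 2020). Their savings come from tight bounds, small steps, or expansions around a concentrated posterior. Bardenet et al. (2017) ask for subsampling methods that remain efficient when the posterior is far from Gaussian, and Johndrow et al. (2020) prove obstructions for samplers with a fixed collection of control variates. Global polynomial summaries give approximate inference in smooth generalized linear models (Huggins et al., 2017). Incremental compilers handle structural moves (Zaiser et al., 2026), but their savings come from reusing unchanged intermediate results. To our knowledge, none of this work gives a worst-case sublinear exact birth or death move for a mixture or a neural network.

This paper makes three contributions. The upper bounds concern formulas of fixed depth on records of fixed dimension $k$, under the precision condition of Definition 3.

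1. An index, built before the program is known, makes exact transitions between arbitrary programs of size $s$ in time $\tilde O(sN^{1-1/k+\varepsilon})$ (Theorem 1).
2. For models built from a fixed number of sums of small components, every local structural move takes sublinear time, including the work on stale values. The dependence on the number of components is polylogarithmic (Theorem 2).
3. Reductions from Orthogonal Vectors show that the first bound is conditionally optimal for $k\ge2$, and that the second needs its restriction on the number of sums (Theorem 3).

The exponent $1-1/k$ is familiar from range searching with queries of constant complexity (Matoušek, 1992; Agarwal et al., 2013). What is new here is the dependence on the program, which may be larger than the data and may change at every step.

Several ingredients have precedents. Hierarchical polynomial summaries come from multipole methods (Greengard and Rokhlin, 1987). Simplifying an expression on nested cells is used in graphics (Duff, 1992; Keeter, 2020). Deciding an acceptance test exactly from an approximation is the squeeze principle (Devroye, 1986), which Müller et al. (2023) apply hierarchically to long-range particle systems.

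## 2 Background on Local Sections

Chen et al. call the computations affected by a proposal its *scaffold*. They divide it into a global section and $N$ local sections. We describe local section $i$ by a *record* $z_i\in\mathbb R^k$, which holds the observed and latent values that the section reads. The global variables determine the code that is run on each record.

**Definition 1.** A *primitive* is a function $\varphi:\mathbb R\to\mathbb R$ together with a finite nonempty set $S_\varphi\subset\mathbb C$. Write $d(x)=\operatorname{dist}(x,S_\varphi)$. For every real $x$ with $d(x)>0$, we require that $\varphi$ extend holomorphically from the real points of the disc $|w-x|<d(x)/4$ to that disc, with modulus at most
$$\bigl(2+|x|+|\varphi(x)|+1/d(x)\bigr)^{C_\varphi}.$$

Examples with $S_\varphi=\{\mathrm i\}$ are $e^x$ and $\operatorname{softplus}(x)=\log(1+e^x)$. Examples with $S_\varphi=\{0\}$ are $\log|x|$, $1/x$, $\sqrt{|x|}$, $\max(x,0)$ and $\operatorname{step}(x)=\mathbf 1[x>0]$, with any value assigned where they are undefined. We fix a finite library of primitives that includes step.

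**Definition 2.** A *formula* is a rooted tree. Its leaves are coordinates of the record or real constants. Its internal nodes are sums of any number of terms, products of two terms, or primitives. Its *size* is its number of nodes, and its *depth* is the height of its root.

A conditional is written $\operatorname{step}(a)\,b+(1-\operatorname{step}(a))\,c$, so both branches are evaluated.

**Definition 3.** A point is *$B$-regular* for a formula if, at that point, every node has modulus at most $2^B$ and the argument $x$ of every primitive satisfies $d(x)\ge2^{-B}$.

Regularity excludes overflow and near-ties. It will affect running time but never correctness. Throughout, records lie in $[-2^B,2^B]^k$, and the integer $B$ exceeds a constant that depends on the library.

**Definition 4.** A *component model* has local log-weight
$$f(z)=\psi\bigl(z,G_1(z),\dots,G_m(z)\bigr),\qquad G_a(z)=\sum_{\chi\in\mathcal F_a}\chi(z).$$
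The outer function $\psi$ and the *components* $\chi$ are formulas, and each $G_a$ occurs as a leaf of $\psi$. An *edit* adds a component, removes a component, or replaces $\psi$.

Births, deaths, splits, merges and updates of one component's parameters each consist of a bounded number of edits.

### 2.1 Computational Complexity of Exact Transitions

Let $f$ and $f'$ be the current and proposed local log-weights. Let $\lambda$ be the log-weight of the global section, including the prior ratio, the proposal ratio and any reversible-jump Jacobian (Green, 1995). MH draws $u$ uniformly from $(0,1)$ and accepts if
$$\log u<\lambda+\sum_{i}f'(z_i)-\sum_{i}f(z_i).\tag{1}$$
We take the proposal and $\lambda$ as given.

Evaluating (1) directly costs $O(sN)$ for formulas of size $s$. In a component model one can cache the values $G_a(z_i)$, which reduces the cost of a small edit to $O(N)$. A sweep over $D$ components then costs $O(DN)$.

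We work on a real RAM. Arithmetic, comparisons, square roots, logarithms, primitives and uniform random numbers have unit cost. The first $\Lambda$ Taylor coefficients of a primitive cost $\Lambda^{O(1)}$, as they do for the examples above. The dimension $k$, the depth bound $h$, the number of sums $m$, and $\varepsilon\in(0,1)$ are fixed. The notation $\tilde O$ hides a factor $B^{O(1)}$ whose exponent may depend on them.

## 3 Sublinear-Time Inference via Specializing Scaffolds

We arrange the records in a hierarchy of cells and push the program down that hierarchy. A subexpression that is nearly polynomial on a cell is replaced there by a polynomial. Many polynomial terms in a sum then merge into one, so the program shrinks as it descends. All proofs are in the appendices.

### 3.1 A Program-Independent Partition of the Records

We need a partition that works for all rational functions at once, with a bound linear in their degree.

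**Lemma 1.** *Consider $n=rg\le2^\beta$ points in $[-2^\beta,2^\beta]^k$, with $r\ge2$. In expected time $n(r\beta)^{O(1)}$ one can move each coordinate by at most $2^{-\beta}$ and divide the points into $r$ groups of size $g$, with the following property.*

*Let $F=P/Q$, where $P$ and $Q$ have degree at most $\Delta\ge1$, and $Q>0$ and $|F|\le1$ on $\mathbb R^k$. Then only $O(\Delta r^{1-1/k}\log^2n)$ groups contain two moved points at which $F$ differs by at least 1.*

This plays the role of the polynomial partitions of Agarwal et al. (2013). Our proof uses only linear algebra. It combines Forster's (2002) isotropic position with a Christoffel–Darboux estimate, related to the variance bounds of Bardenet and Hardy (2020).

**Definition 5.** The *index* of $n$ records is a tree of constant depth $\ell$ in which each cell is divided into $r=\max(2,\lceil n^{1/\ell}\rceil)$ children by Lemma 1. Dummy points pad the input to $r^\ell$ points. Each cell $C$ stores a list of its records and their moments $\sum_{z\in C}z^\alpha$, up to a degree specified in Appendix B.

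### 3.2 Specializing a Section to a Cell

For a polynomial $p$ and a cell of at most $2^B$ records, define
$$\|p\|_C=\Bigl(\sum_{z\in C}p(z)^{2B}\Bigr)^{1/(2B)},\qquad\text{so that}\qquad\max_C|p|\le\|p\|_C\le2\max_C|p|.\tag{2}$$
The sum is a linear combination of stored moments. We can therefore bound $p$ on every record of a cell without visiting the records.

Let $T_c$ be the Taylor polynomial of the relevant primitive at $c$, with $\Lambda$ terms. Each node of the formula is either *open*, or *closed* with an attached polynomial. Algorithm 1 starts at the top cell with all nodes open.

**Algorithm 1. Specialize$(C,\text{formula})$**

1. Working upward, consider each open node $v$ whose children are all closed.
   - If $v$ is a leaf, let $p$ be the leaf itself. If it is a sum or a product, let $p$ be the sum or product of its children's polynomials.
   - If $v$ applies $\varphi$ to a child with polynomial $q$, set $c=q(z_0)$ for some record $z_0\in C$. Check that
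   $$d(c)\ge2^{-B-1},\qquad|\varphi(c)|\le2^{B+1},\qquad\|q-c\|_C\le d(c)/16.$$
   If so, let $p=T_c\circ q$. Otherwise leave $v$ open.
   - If $p$ was formed and $\|p\|_C\le2^{B+2}$, close $v$ with polynomial $p$.
2. If the root is closed, output $C$ with the root's polynomial $p_C$ and return.
3. If $C$ is at the last level, output its record as *leftover* and return.
4. Discard everything below closed nodes. Merge the closed children of each open sum into one polynomial. Recurse on each nonempty child of $C$ with a copy of what remains.

For use in Section 3.4, we allow polynomial leaves and a separate accuracy parameter $b$.

**Proposition 1.** *Let $b\ge B$ and $n,s\le2^B$. An index of $n$ points in $\mathbb R^k$, with $r=O(n^\varepsilon)$, can be built in expected time $n^{1+\varepsilon}b^{O(1)}$. It supports deletions in time $b^{O(1)}$.*

*Let $f$ have size at most $s$ and depth at most $h$. Its leaves may be constants, or polynomials of degree at most $b$ with coefficients bounded by $2^b$. Call a record good if it is $B$-regular for $f$ and lies in $[-2^b,2^b]^k$, and let $R$ be the number of other records. Then Algorithm 1 partitions the records into output cells and leftovers, and:*

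*(a) On each output cell, $|f-p_C|\le2^{-b}$ and every record is $(B+3)$-regular. The polynomial $p_C$ has degree $b^{O(1)}$ and coefficients bounded by $2^{b^{O(1)}}$.*

*(b) No leftover is good.*

*(c) At most $s\,b^{O(1)}r^{j(1-1/k)}+R$ nonempty cells at level $j$ are not contained in an output cell.*

*(d) The running time is $s\,b^{O(1)}n^\varepsilon(n^{1-1/k}+R)$.*

The main point is that the factor $s$ is paid once, not once per level. On a given cell, the degree of a rational approximation to a subexpression is proportional to the number of its primitives that are still unresolved there. Lemma 1 then gives a linear recursion for that number.

### 3.3 Exact Transitions between Programs

Summing the polynomials $p_C$ against the stored moments approximates the right side of (1). Only when $\log u$ falls within the error interval do we evaluate every record.

**Theorem 1.** *Fix $k,h,\varepsilon$, and let $B\ge\log_2(2sN)$. At most $N$ records can be preprocessed in expected time $\tilde O(N^{1+\varepsilon})$, without knowledge of the formulas, so that the following holds. For any two formulas $f,f'$ of size at most $s$ and depth at most $h$, decision (1) is made exactly in expected time*
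$$\tilde O\bigl(sN^\varepsilon(N^{1-1/k}+R)\bigr).$$
*Here $R$ counts the records that fail to be $B$-regular for $f$ or for $f'$. A record can be inserted or deleted in amortized expected time $\tilde O(N^\varepsilon)$.*

The two formulas need have nothing in common. For regular records and polylogarithmic $B$, the gain over direct evaluation is almost $N^{1/k}$ at every program size. Updates to local latent variables can be interleaved, since they only replace records.

### 3.4 Updating Stale Nodes in Blocks

Theorem 1 pays for the whole program, even when the proposal changes one component. Caching the sums avoids that cost, but an accepted edit can change all $N$ cached values. The outer function is nonlinear and may be discontinuous, so tracking the total of the changes is not enough.

We use the familiar device of lazy updates on blocks, with polynomials as the pending updates. Take the cells at an intermediate level of the index as *blocks*. Record $i$ keeps a stale vector $y_i\in\mathbb R^m$. Block $C$ keeps a vector of polynomials $\xi_C$ such that
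$$G(z_i)\approx y_i+\xi_C(z_i)\qquad(z_i\in C),\tag{3}$$
where $G=(G_1,\dots,G_m)$. Each block also has an *inner index* on the points $(z_i,y_i)\in\mathbb R^{k+m}$.

**Algorithm 2. Edits and evaluation**

- *To add or remove a component $\chi$,* run Algorithm 1 on $\chi$. For each block inside an output cell, add or subtract that cell's polynomial in the appropriate coordinate of $\xi_C$. For every other block, bring the $y_i$ up to date, reset $\xi_C$ to zero, and rebuild the inner index.
- *To evaluate the log-likelihood,* run Algorithm 1 in each inner index on the formula $\psi(z,y+\xi_C(z))$. Evaluate the leftovers from scratch.

Accumulating updates does not increase the degree bound on $\xi_C$. An inner index also stays valid as $\xi_C$ changes, because it was built for all formulas at once.

**Theorem 2.** *Fix $k,m,h,\varepsilon$. Consider a component model with at most $N$ records and at most $D\ge1$ components. Suppose that $\psi$ and each component have size at most $s$ and depth at most $h$, and let $B\ge\log_2(2sDN)$.*

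*After initialization in expected time $\tilde O(sDN+N^{1+\varepsilon})$, any proposal consisting of a bounded number of edits can be decided exactly, and committed or undone, in amortized expected time*
$$\tilde O\Bigl((1+R)\,s\,N^{1-\frac1{2k+m}+\varepsilon}+RsD\Bigr).$$
*Here $R$ counts the records $z$ that are not $B$-regular for an edited component, or for which $(z,G(z))$ is not $B$-regular for $\psi$ in the current or proposed state. A record can be inserted or deleted in amortized expected time $\tilde O(sD+N^\varepsilon)$.*

**Corollary 1.** *The chains of Theorems 1 and 2 have the same law as the exact MH chain. In Theorem 2, if $s=O(1)$, $B$ is polylogarithmic in $N$, and $R=0$ throughout, then a sweep over $D$ components takes amortized expected time $O(DN^{1-1/(2k+m)+\varepsilon})$.*

The first statement holds because every decision agrees with (1). The second follows by using $\varepsilon/2$ in Theorem 2. There is no conflict with Johndrow et al. (2020), since the number of stored summaries grows with $N$.

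### 3.5 Limits for General Programs

The $k$-Orthogonal Vectors problem ($k$-OV) gives $k$ sets of $M$ vectors in $\{0,1\}^w$, with $w=O(\log M)$. It asks whether one can choose a vector from each set so that their coordinatewise product is zero. Call an algorithm *fast* if it takes time $O(M^{k-\delta})$, for some $\delta>0$ independent of the constant in $w$. For $k\ge2$, a fast randomized word-RAM algorithm would refute the randomized Strong Exponential Time Hypothesis, by the split-and-list reduction of Williams (2005).

Say that a method *approximates* a transition if, given $f$, $f'$ and $\lambda$, it reports acceptance with probability within $1/4$ of the MH probability.

**Theorem 3.** *The following hold even when the depth is at most $k+7$, $B=O(\log N)$, and every record is regular. The resulting algorithms run in the same model of computation as the assumed methods.*

*(a) Let $k\ge2$ and $\alpha,\gamma\ge0$, with $\alpha+k\gamma<k$. Suppose the transitions of Theorem 1 can be approximated in time $s^\alpha N^\gamma B^{O(1)}$ after polynomial preprocessing. Then $k$-OV has a fast algorithm.*

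*(b) Let $k\ge1$ and $\delta>0$. Suppose replacements of $\psi$ in a component model can be approximated in time $(smB)^{O(1)}N^{1-\delta}$ after polynomial preprocessing, with all exponents independent of $m$. Then $(k+1)$-OV has a fast algorithm.*

Up to $\varepsilon$, Theorem 1 has $\alpha=1$ and $\gamma=1-1/k$, so it lies on the boundary in (a).

## 4 Applications

The bounds in this section assume regular records and polylogarithmic $B$. A binary class label does not count toward $k$, since we can keep one structure per label.

### 4.1 Mixtures of Logistic Experts

Take a finite or truncated version of the joint mixture studied by Chen et al., and sum out the assignments. For features $x\in\mathbb R^k$ and label $t=\pm1$, the local log-weight is
$$\log\sum_{j=1}^D\omega_j\,\mathcal N(x\mid\mu_j,\Sigma_j)\,e^{-\operatorname{softplus}(-t\,\theta_j^\top x)}.$$
The normalization $-N\log\sum_j\omega_j$ belongs to the global section. This is a component model with $m=1$ and $s=O(1)$. With planar features, an exact birth, death, split, merge or component update costs $O(N^{4/5+\varepsilon})$. Individual components may be arbitrarily small at a record, because only their sum is passed to the logarithm.

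### 4.2 Wide Networks and Tree Ensembles

A classifier with one hidden ReLU layer has $\psi=-\operatorname{softplus}(-tG)$ and components $a_j\max(\theta_j^\top x+c_j,0)$. Adding, deleting or resampling a unit costs $O(N^{1-1/(2k+1)+\varepsilon})$. The same bound holds for a logistic ensemble of decision trees of bounded depth, including trees with oblique splits.

### 4.3 Learning the Dynamics of a State-Space Model

For a scalar latent chain, take the pairs $(x_{t-1},x_t)$ as records. Given the states, Theorem 1 decides a proposal between any two transition log-densities of size $s$ and fixed depth in time $O(sN^{1/2+\varepsilon})$. Changing one latent state replaces at most two records.

## 5 Discussion

For shallow programs on low-dimensional, regular records, sublinear transitions can be exact and can change the structure of the model. In component models, even a move that alters every cached value can be committed in sublinear time.

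These are asymptotic results, and we report no experiments. The hidden factors are large and the gain shrinks with $k$, so the bounds offer no practical benefit on problems such as the 50-dimensional regression of Chen et al. We count real operations and do not analyze floating-point implementations. The chain itself is unchanged, so its mixing time is not improved. We do not know whether the exponent in Theorem 2 is optimal.

## Appendix A. Proof of Lemma 1

**General position.** Let $L=2kr^3n^r$. Round each coordinate down to a multiple of $2^{-\beta-1}$. Add $2^{-\beta-1}j/L$, with $j$ uniform on $\{0,\dots,L-1\}$, independently for each coordinate. Rescale so that the moved points $\tilde z_i$ are integral. This preserves degrees, and the coordinates have $(r\beta)^{O(1)}$ bits.

For $E\ge1$, let $V$ be the space of polynomials of degree less than $E$ in each variable. Put $H=E^k$, and let $v_i\in\mathbb Z^H$ list the monomials of $V$ at $\tilde z_i$. If $H\le r$, the determinant of any $H$ of these vectors is a nonzero polynomial in the random integers, of degree at most $kr^2$. There are at most $rn^r$ choices of $E$ and of the subset. By the Schwartz–Zippel lemma, all these determinants are nonzero with probability at least $1/2$.

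We form the groups in rounds. Suppose $n'=r'g$ points remain, and set
$$t=\lceil2^{11}\ln n\rceil,\qquad E=\lfloor(r'/4)^{1/k}/t\rfloor.$$
If $E=0$, group the remaining points arbitrarily. This produces $r'\le4t\,r^{1-1/k}$ groups, which is within the claimed bound. Otherwise proceed as follows, with all sums taken over the remaining points.

**Balancing.** For weights $w_i>0$, let
$$M=\sum_iw_iv_iv_i^\top,\qquad\tau_i=w_iv_i^\top M^{-1}v_i,$$
so that $\sum_i\tau_i=H$. Call $i$ *heavy* if $\tau_i\ge H/(2n')$. Start from $w_i=1$. While fewer than half the points are heavy, replace every $w_i$ by $w_iH/(n'\tau_i)$. This is Tyler's (1987) iteration.

Consider the potential
$$\Phi=\ln\det M-\frac H{n'}\sum_i\ln w_i.$$
The updated matrix $M'$ has $\operatorname{tr}(M^{-1}M')=H$, so $\det M'\le\det M$ by the arithmetic–geometric mean inequality. The numbers $x_i=n'\tau_i/H$ have mean 1, and more than half of them are below $1/2$. Hence $\Phi$ changes by at most
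$$\frac H{n'}\sum_i(\ln x_i-x_i+1)\le\frac H2\Bigl(\frac12-\ln2\Bigr)\le-\frac H{11}.$$

In general position, Cauchy–Binet and integrality give $\det M\ge\prod_{i\in I}w_i$ for every $H$-subset $I$. Averaging the logarithms over $I$ shows that $\Phi\ge0$. Initially $\Phi\le H\ln\sum_i|v_i|^2$. So there are at most $11\ln\sum_i|v_i|^2=(r\beta)^{O(1)}$ iterations. If this limit is exceeded, or $M$ is singular, restart the whole construction. The expected number of attempts is at most two.

**Clustering.** Put $u_i=M^{-1/2}v_i/|M^{-1/2}v_i|$, so that
$$\sum_i\tau_iu_iu_i^\top=I.\tag{4}$$
Measure distance by $\min_\pm|u_i\pm u_j|$, which can be computed from $M^{-1}$. Greedily choose a maximal set of heavy *centres* at pairwise distance greater than $1/32$. Assign each heavy point to a centre within distance $1/32$.

Distinct centres satisfy $|\langle u_i,u_j\rangle|<1-2^{-11}$. The matrix $(\langle u_i,u_j\rangle^t)$ on the centres is therefore strictly diagonally dominant, and so nonsingular. Up to scaling of its rows and columns, each row lists the values of a polynomial of degree less than $tE$ in each variable. Hence there are at most $(tE)^k\le r'/4$ centres.

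Cut each cluster into groups of size $g$, leaving fewer than $g$ of its points ungrouped. At least $n'/2-gr'/4=n'/4$ points are grouped. There are thus $O(\log r)$ rounds, each taking time $n(r\beta)^{O(1)}$.

**Crossings.** Write $F_i=F(\tilde z_i)$. Identify $V$ with $\mathbb R^H$ by multiplying coefficient vectors by $M^{1/2}$. Then $\langle p,u_i\rangle=c_i\,p(\tilde z_i)$, where $c_i>0$ does not depend on $p$. Define
$$T=\sum_i\tau_iF_iu_iu_i^\top.$$
This operator is symmetric, and $\|T\|\le1$ by (4).

Let $U\subset V$ consist of the products $Qq$ where $q$ has degree less than $E-\Delta$ in each variable. Take $U=\{0\}$ if $E\le\Delta$. Its orthogonal complement $W$ has dimension at most $k\Delta E^{k-1}$. For such $q$ we have $Pq\in V$ and $F_i\langle Qq,u_i\rangle=\langle Pq,u_i\rangle$. Equation (4) gives $T(Qq)=Pq$, and therefore
$$\langle(T-F_i)u_i,Qq\rangle=0.$$
So $(T-F_i)u_i$ lies in $W$, and it has norm at most 2.

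Let $a_i$ be the norm of the projection of $u_i$ onto $W$. Then
$$|F_i-F_j|\,|\langle u_i,u_j\rangle|=\bigl|\langle(T-F_i)u_i,u_j\rangle-\langle u_i,(T-F_j)u_j\rangle\bigr|\le2(a_i+a_j).$$
Within a group, distances are at most $1/16$, so $|\langle u_i,u_j\rangle|\ge1/2$. If $F$ varies by at least 1 on the group, some member has $a_i\ge1/8$. All members then have $a_i\ge1/16$.

Since its members are heavy, such a group contributes at least $H/(512r')$ to $\sum_i\tau_ia_i^2$. By (4), this sum equals $\dim W$. The number of such groups in the round is thus at most
$$512\,k\Delta r'/E=O(\Delta\,t\,r^{1-1/k}).$$
Summing over the rounds proves the lemma. ∎

## Appendix B. Proof of Proposition 1

### B.1 Parameters and Stability

Suppose $|c|$, $|\varphi(c)|$ and $1/d(c)$ are at most $2^{B+2}$. By Definition 1 and Cauchy's estimates, the Taylor coefficient of order $i$ at $c$ has modulus at most $2^{O(B(i+1))}$. Moreover, there is $K=2^{O(B)}$, which we take to be at least $2^{2B+11}$, such that
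$$|\varphi'(x)|\le\tfrac K2,\qquad|\varphi(x)-T_c(x)|\le\tfrac K2\,2^{-\Lambda}\qquad\text{whenever }|x-c|\le d(c)/8.\tag{5}$$

**Lemma 2.** *Let $z$ be $B$-regular for a formula of depth at most $h$ and size at most $2^B$. Recompute the formula, disturbing each leaf and the output of each primitive by at most $\eta\le K^{-h-1}$. Then a node of height $j$ changes by at most $K^j\eta$.*

*Proof.* Induct on the height. Incoming errors are at most $1/K$. A sum multiplies the error by at most $2^B$, and a product by at most $2^{B+2}$. At a primitive, (5) applies with $c$ the undisturbed argument. It bounds the new error by $\frac K2K^{j-1}\eta+\eta\le K^j\eta$. ∎

Choose $\Lambda=O(b)$ with $K^{h+2}2^{-\Lambda}\le2^{-b}$. Leaves have gradient at most $2^{O(b^2)}$ on $[-2^{b+1},2^{b+1}]^k$. Choose $\beta=O(b^2)$ large enough for Lemma 1, and so that its perturbation changes a leaf at a good record by at most $2^{-\Lambda}$.

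Build the index with this $\beta$. For the partitioning only, replace dummies and points outside $[-2^b,2^b]^k$ by the origin. Each level costs $n(rb)^{O(1)}$, with an exponent of $r$ that does not depend on $\ell$. A large enough constant $\ell$ gives the stated construction time.

Store the moments of the actual, unperturbed records up to degree $2Bb\Lambda^h$. A polynomial formed at height $j$ has degree at most $b\Lambda^j$, so all tests can be computed, each in time $b^{O(1)}$. A deletion updates the moments and lists of $\ell+1$ cells and leaves the partition unchanged.

### B.2 Correctness

We claim that a polynomial formed at a node of height $j$ is within $K^j2^{-\Lambda}$ of that node's value, at every record of the cell. In particular, all errors are at most $2^{-b}/K^2$.

The claim passes from a cell to its subcells, and leaves have no error. Sums and products are handled as in Lemma 2, because closed polynomials are bounded by $2^{B+2}$ on the cell.

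At a primitive that passes its checks, (2) puts $q(z)$ within $d(c)/16$ of $c$ for every $z\in C$. The true argument $x(z)$ is then within $d(c)/8$ of $c$. By (5),
$$|\varphi(x(z))-T_c(q(z))|\le\tfrac K2K^{j-1}2^{-\Lambda}+\tfrac K22^{-\Lambda}\le K^j2^{-\Lambda}.$$
This proves the claim. It also shows that $d(x(z))\ge7d(c)/8\ge2^{-B-2}$, and that closed nodes have values bounded by $2^{B+3}$.

Finally, the $\ell^1$ norm of coefficients is submultiplicative, and the depth is constant. The bound on Taylor coefficients therefore gives the coefficient bound in (a).

### B.3 When a Node Closes

Fix a primitive node, and let $X$ be the set of its arguments at good records. We divide $X$ into *classes*. Put $\zeta=2^{-2B-10}$, $c_1=\min X$ and $t_0=c_1-1$. Given $c_j$, choose a *cut*
$$t_j\in[c_j+d(c_j)/256,\;c_j+d(c_j)/128]$$
at distance at least $\zeta$ from $X$. This is possible because the interval has length at least $2^{-B-8}>2\zeta|X|$. Let $c_{j+1}$ be the least element of $X$ above $t_j$, and stop when there is none. Class $j$ is $X\cap(t_{j-1},t_j)$. Its diameter is at most $d(x)/100$ for each of its members $x$.

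There are $O(B)$ classes. Indeed, the intervals $[c_j,c_j+d(c_j)/256]$ are disjoint, and each contributes at least $1/257$ to $\int dx/d(x)$. They lie in the region $2^{-B-1}\le d\le2^{B+2}$, and each dyadic range of $d$ contributes at most $4|S_\varphi|$ to the integral.

Call the node *split* on a cell $C$ if the good records of $C$ meet at least two classes. Let $a_v(C)$ count the split nodes in the subtree of $v$, including $v$ itself. Let $a(C)$ count all split nodes. These definitions refer to the original formula.

Suppose that all records of $C$ are good and that $a_v(C)=0$. We show by induction that $v$ is closed once $C$ has been processed. At a primitive, let $x_0$ be the true argument at $z_0$. By B.2, $|c-x_0|\le K^{-2}$. Hence $d(c)\ge d(x_0)/2\ge2^{-B-1}$, and (5) gives $|\varphi(c)|\le2^{B+1}$. Also,
$$\|q-c\|_C\le2\bigl(d(x_0)/100+2K^{-2}\bigr)\le d(x_0)/32\le d(c)/16.$$
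At every kind of node, the polynomial formed has norm at most $2(2^B+1)\le2^{B+2}$. So all checks pass.

No node is split on a single record, which proves (b). It also follows that a cell containing only good records has at most $(h+1)a(C)$ open nodes, since each open node has a split node in its subtree.

### B.4 Counting Split Nodes

The key estimate is
$$\sum_{C'\text{ child of }C}a(C')\le b^{O(1)}\,r^{1-1/k}\,a(C).\tag{6}$$
We may assume that $C$ has a good record. The proof uses rational approximations in the manner of Newman (1964) and Telgarsky (2017). The algorithm never computes them.

For an even integer $\mu$, put
$$\pi(x)=\prod_{i=-2B-11}^{B+3}(x+2^i)^\mu,\qquad\sigma(x)=\frac{\pi(x)-\pi(-x)}{\pi(x)+\pi(-x)}.$$
The denominator is positive on $\mathbb R$, and $|\sigma|\le1$. If $\zeta/2\le x\le2^{B+3}$, one of the numbers $2^i$ lies in $[x,2x]$, so $\pi(-x)/\pi(x)\le3^{-\mu}$. Therefore
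$$|\sigma(x)-\operatorname{sign}x|\le2\cdot3^{-\mu}\qquad\text{for }\zeta/2\le|x|\le2^{B+3}.$$

Modify the formula as follows. Replace a primitive that is not split on $C$ by $T_{c_j}$, where $j$ is the class met by $C$. Replace a split primitive by
$$\sum_jT_{c_j}(x)\,\frac{\sigma(x-t_{j-1})-\sigma(x-t_j)}2.$$
Each $T_{c_j}$ is bounded by $2^{O(B\Lambda)}$ on $|x|\le2^{B+1}$. So for a suitable $\mu=O(B\Lambda)$, each replacement is within $K2^{-\Lambda}$ of $\varphi$ at every point within $\zeta/2$ of the argument at a good record of $C$. The replacements have positive denominators and degree at most some $\Gamma=b^{O(1)}$, with $\Gamma\ge2$.

Evaluate the modified formula at the moved points used to partition $C$. The induction of Lemma 2, with $\eta=K2^{-\Lambda}$, shows that at good records every node is within $1/K\le\zeta/2$ of its true value.

To bound degrees, say that a rational function has *type* $(q,e)$ if it can be written with a positive denominator of degree at most $q$ and a numerator of degree at most $q+e$. The operations act on types as follows.

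| Operation | Resulting type |
|---|---|
| Sum of types $(q_i,e)$ | $(\sum_iq_i,\;e)$ |
| Product of types $(q_1,e)$ and $(q_2,e)$ | $(q_1+q_2,\;2e)$ |
| Unsplit primitive applied to $(q,e)$ | $(\Gamma q,\;\Gamma e)$ |
| Split primitive applied to $(q,e)$ | $(\Gamma(q+e),\;0)$ |

Leaves have type $(0,b)$. By induction, a node $v$ of height $j$ has type
$$\bigl(a_v(C)\,b\Gamma^j,\;b\Gamma^j\bigr).$$

Now let $v$ be split on $C$. Let $\hat x$ be the rational function approximating its argument, and let $t$ be one of its cuts. The function $F=\sigma(\hat x-t)$ has a positive denominator, satisfies $|F|\le1$, and has degree at most $b^{O(1)}a_v(C)$. Its values differ by at least 1 at moved good records whose true arguments lie on opposite sides of $t$.

Apply Lemma 1 to each of the $O(B)$ cuts. It shows that $v$ is split on at most $b^{O(1)}r^{1-1/k}a_v(C)$ children of $C$. A node that is not split on $C$ is split on no child. Since $\sum_va_v(C)\le(h+1)a(C)$, we obtain (6).

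Starting from $a\le s$ at the top cell and iterating (6) at most $\ell$ times gives
$$\sum_{C\text{ at level }j}a(C)\le s\,b^{O(1)}r^{j(1-1/k)}.$$
At most $R$ cells per level contain a record that is not good. Together with B.3, this proves (c).

The work at the top cell is $s\,b^{O(1)}$. At any other cell it is $b^{O(1)}$ per node left open in its parent, because each open node retains at most two polynomials. A cell of good records has at most $(h+1)a(C)$ open nodes, and any cell has at most $s$. The total is $s\,b^{O(1)}r\,(n^{1-1/k}+R)$, which proves (d). ∎

## Appendix C. Proof of Theorem 1

Apply Proposition 1 with $b=2B$ to both formulas. Sum each $p_C$ using the moments of $C$, and evaluate the leftovers directly. Each total has error at most $N2^{-2B}\le2^{-B}$. We thus know the right side of (1) to within $2^{1-B}$.

If $\log u$ is farther than $2^{1-B}$ from the estimate, the decision is determined. Otherwise evaluate (1) directly. The density of $\log u$ is at most 1, so this happens with probability at most $2^{2-B}$. Its expected cost is $O(sN2^{-B})=O(1)$.

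Insertions use the logarithmic method of Bentley and Saxe (1980). Keep $O(\log N)$ indexes whose sizes, counting deleted records, are distinct powers of two. Merge indexes of equal size by rebuilding, and rebuild everything after $N$ updates. At most $2N\le2^B$ records are stored, and each takes part in $O(\log N)$ builds between complete rebuilds. A query runs on every index, at the cost of a further factor $O(\log N)$. ∎

## Appendix D. Proof of Theorem 2

Put $\kappa=1/(2k+m)$, and first keep the $N$ records fixed. Let $K$ be the constant of Lemma 2 for precision $B+4$. Choose $b_1=O(B)$ so that
$$\eta:=2^{2B-b_1}\le K^{-h-1}.$$
Build the outer index with parameters $(B,b_1)$. As blocks, take the $\rho=r^j$ cells of the level $j$ with $r^j\le N^{k\kappa}<r^{j+1}$. Each block has $O(N/\rho)$ records. Initialize $y_i=G(z_i)$ and $\xi_C=0$.

Repeat this initialization after every $2^{2B}$ edits. It costs $\tilde O(sDN+N^{1+\varepsilon})$, which is $\tilde O(1)$ per edit.

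**The invariant.** When a component is added or removed, Algorithm 2 uses the output polynomials to update both the pending polynomials and the records of rebuilt blocks. It evaluates the component directly only at leftovers. By Proposition 1(a), the error in (3) grows by at most $2^{-b_1}$ per edit. Hence it never exceeds $\eta$ in any coordinate.

Each coordinate of $\xi_C$ is a signed sum of at most $2^{2B}$ output polynomials. It therefore has degree $B^{O(1)}$, coefficients bounded by $2^{B^{O(1)}}$, and values on its block bounded by $2^{3B+4}$. Choose $b_2=B^{O(1)}$, at least $3B+6$, so that the leaves $y_a+\xi_{C,a}(z)$ are admissible in Proposition 1. Build the inner indexes with parameters $(B+1,b_2)$.

**Exactness.** The formula $\psi(z,y+\xi_C(z))$ differs from $\psi(z,G(z))$ only by disturbances of at most $\eta$ at its leaves. Records in an inner output cell are $(B+4)$-regular for the former. By Lemma 2, the two formulas differ there by at most $1/K\le2^{-2B-1}$. The output polynomial adds an error of at most $2^{-b_2}$.

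Inner leftovers are evaluated exactly from the list of components. The total error is thus at most $N2^{-2B}\le2^{-B}$, whether or not the records are regular.

To process a proposal, estimate the current sum, apply the edits, and estimate the new sum. Decide as in Appendix C. A direct evaluation costs $O(sDN)$ and occurs with probability at most $2^{2-B}$, so its expected cost is $O(1)$. On rejection, apply the inverse edits.

**Cost of an edit.** Algorithm 1 costs $\tilde O(sN^\varepsilon(N^{1-1/k}+R))$, and updating the pending polynomials costs $\tilde O(\rho)$. By Proposition 1(c), at most $\tilde O(s\rho^{1-1/k})+R$ blocks are rebuilt, each in expected time $\tilde O(N^{1+\varepsilon}/\rho)$. We have
$$N\rho^{-1/k}\le rN^{1-\kappa},\qquad N/\rho\le rN^{1-\kappa},\qquad\rho\le N^{1-\kappa}.$$
So an edit costs $\tilde O((1+R)sN^{1-\kappa+2\varepsilon})$.

**Cost of an evaluation.** Suppose $(z_i,G(z_i))$ is $B$-regular for $\psi$. By Lemma 2, $(z_i,y_i)$ is $(B+1)$-regular for the inner formula. Its coordinates are at most $2^B+2^{3B+4}+1\le2^{b_2}$, so it is good. Hence at most $R$ records in all the inner indexes are not good, and the leftovers cost $O(RsD)$.

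By Proposition 1(d) in dimension $k+m$, the remaining cost is
$$\tilde O\Bigl(sN^\varepsilon\bigl[\rho\,(N/\rho)^{1-1/(k+m)}+R\bigr]\Bigr).$$
Since $N/\rho\ge N^{(k+m)\kappa}$, the first term in brackets is at most $N^{1-\kappa}$. Replacing $\varepsilon$ by $\varepsilon/2$ gives the stated bound.

**Changing records.** Apply the logarithmic method of Appendix C to the whole structure, with a single edit counter. A new record needs $G(z)$, which costs $O(sD)$. A merge uses the values $y_i+\xi_C(z_i)$ as the new stale values, so it adds no error and reads no components. A deletion removes the record from its outer and inner indexes. ∎

## Appendix E. Proof of Theorem 3

**(a)** Given an instance of $k$-OV, let $n=\lceil M^\nu\rceil$ for a small constant $\nu>0$. Take the $N=n^k$ points of $\{1,\dots,n\}^k$ as records. Choose $\nu$ so that preprocessing takes time $O(M)$. Divide each set of vectors into batches of size $n$, repeating vectors if necessary.

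Fix one batch from each set. Let $a_{j,i,c}$ be bit $c$ of vector $i$ in batch $j$, and put $a_{j,0,c}=0$. Define
$$G_{j,c}(z)=\sum_{i=1}^n(a_{j,i,c}-a_{j,i-1,c})\operatorname{step}(z_j-i+\tfrac12),$$
$$f'(z)=3\Bigl(\operatorname{step}\Bigl(\sum_{c=1}^w\prod_{j=1}^kG_{j,c}(z)-\tfrac12\Bigr)-1\Bigr).$$
On the records, $G_{j,c}(z)=a_{j,z_j,c}$. Thus $f'(z)=-3$ if $z$ selects an orthogonal tuple, and $f'(z)=0$ otherwise. The formula has size $O(nw)$ and depth at most $k+7$. Every record is $B$-regular for some $B=O(\log N)$.

Take $f=0$ and $\lambda=0$. The MH acceptance probability is 1 if the batches contain no orthogonal tuple, and at most $e^{-3}$ otherwise. A majority vote over $O(\log M)$ independent copies of the assumed method distinguishes the two cases, for all choices of batches, with high probability.

Up to logarithmic factors, the total time is
$$M+(M/n)^k\,n^{\alpha+k\gamma}.$$
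This is $O(M^{k-\delta})$ for some $\delta>0$ when $\alpha+k\gamma<k$.

**(b)** Given an instance of $(k+1)$-OV, divide the first $k$ sets into batches as above. For each choice of batches, regard the $G_{j,c}$ as $m=kw$ sums of components of constant size, and preprocess this model. Choose $\nu$ so that this takes time $O(M^{1/2})$.

For each vector $v$ in the last set, let $\psi$ be the outer part of $f'$, with its $c$th product multiplied by $v_c$. It has size $O(w)$. The transition from the zero formula to this $\psi$ tests whether $v$ completes an orthogonal tuple.

Up to logarithmic factors, the total time is
$$(M/n)^k\bigl(M^{1/2}+M\,n^{k(1-\delta)}\bigr),$$
which is $O(M^{k+1-\delta'})$ for some $\delta'>0$. ∎
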